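# Robust Hierarchical k-Center Clustering with the Optimal Number of Universal Outliers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A hierarchical clustering answers the k-center problem for all k at once, so the points that it discards as noise must be chosen before k is known. Lattanzi, Leonardi, Mirrokni and Razenshteyn showed that one can delete z² points so that, for every k, the optimal k-center cost of the rest is at most 28 times the optimum with z outliers. Their polynomial-time factor is 2163, and they claimed that Ω(z²) deletions are necessary.

We show that this claim is false. The worst-case number of deletions needed for a constant factor is exactly

$$D(z)=\sum_{i=1}^{z}\lfloor z/i\rfloor=z\ln z+O(z).$$

With at most D(z) deletions we obtain a complete hierarchy with factor below 11.66, or below 23.32 in polynomial time. With one deletion fewer no bounded factor is possible, even on the line. For the maximum cluster diameter, without a bound on the running time, our factor is 3+2√2, and no number of deletions depending only on z can improve it. Finally, (1+ε)z ln z+O(z) deletions, computable in polynomial time, preserve the optimal cost within a factor O(1/ε) for all k and all symmetric norms simultaneously.

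## 1. INTRODUCTION

Hierarchical clustering is used when the right number of clusters is not known in advance. It produces nested partitions of the data, one for each k. Under the k-center objective each partition is judged by its largest radius, and Dasgupta and Long [6] showed how to be within a factor 8 of the optimum at every level.

A single distant point can determine the k-center cost. It is therefore natural to compare with solutions that may ignore z outliers. The best outliers depend on k, while a hierarchy is built on one fixed set of points. Lattanzi et al. [8] addressed this with *universal outliers*: a set S whose removal is good for every k. Write OPT$_k^z$ for the optimal k-center cost with z outliers. Their main theorem finds, in every finite metric space X, a set S with

$$|S|\le z^2,\qquad \mathrm{OPT}_k(X\setminus S)\le 28\cdot \mathrm{OPT}^z_k\quad\text{for all }k.$$

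Their polynomial-time version has factor 2163. Building the hierarchy with [6] multiplies either factor by 8.

We ask how many universal outliers are really needed, and how much quality is lost by using no more than that.

**Our Contributions.** Let $D(z)=\sum_{i\le z}\lfloor z/i\rfloor\le z(1+\ln z)$. We first prove two lower bounds.

1. No bounded factor can be guaranteed with fewer than D(z) universal outliers, even on the line (Lemma 1).
2. For hierarchical clustering under the diameter objective, no number of universal outliers depending only on z guarantees a factor below 3+2√2 (Lemma 2). This follows easily from [1].

Our main result meets both bounds at once.

3. In every finite metric space, one can delete at most D(z) points and cluster the rest hierarchically with factor 3+2√2 for the diameter and 6+4√2 < 11.66 for k-center (Theorem 3).
4. With at most D(z) deletions, a hierarchical k-center clustering with factor 12+8√2 < 23.32 can be computed in polynomial time (Theorem 7).

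| | Outliers | Factor for OPT$_k(X\setminus S)$ | Factor for the hierarchy |
|---|---|---|---|
| [8], existence | z² | 28 | 8·28 |
| [8], polynomial time | z² | 2163 | 8·2163 |
| Theorem 3, existence | D(z) | 11.66 | 11.66 |
| Theorem 7, polynomial time | D(z) | 23.32 | 23.32 |

These results contradict the Ω(z²) lower bound stated in [8, Lemma 1]. Section 4.1 locates the gap in its proof. We do not claim that our two k-center factors are optimal.

We then show that the outliers can also be chosen before the objective is known.

5. For 0 < ε ≤ 1, one can compute in polynomial time a set of at most D(⌊(1+ε)z⌋) points whose removal leaves an optimal cost within O(1/ε) of the optimum with z outliers, for every k and every symmetric norm. If z is also unknown, the first O(z log z) points of a single ranking give a constant factor (Corollary 11).

The last result concerns optimal costs after the deletion. The clustering itself may depend on k and on the norm.

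## 2. RELATED WORK

The closest work is [8], and we know of no published improvement of its bounds. From it we take the model, and the idea of moving from coarse to fine scales while letting points leave the outlier set. Our invariant and update rules are different.

For a fixed k, Charikar et al. [5] gave a greedy 3-approximation for k-center with outliers, and Chakrabarty, Goyal and Krishnaswamy [3] gave a 2-approximation. Our greedy steps follow [5] in serving dense regions first. Trading a factor 1+ε in outliers for O(1/ε) in cost also appears in [5], for k-median. Im et al. [7] and Jiang and Zhou [9] remove points of low density for k-means. Their guarantees either assume large optimal clusters or remove a number of points that grows with k.

Without outliers, the factor 8 for hierarchical k-center is due to [4, 6], and Plaxton [10] obtained constant factors for hierarchical k-median and k-means. Arutyunova and Röglin [1] proved that the best possible factor for the diameter is 3+2√2. They credit Bock [2] with an independent proof of the same upper bound for the radius. Our way of linking intersecting clusters at geometric scales, and the calculation in Lemma 6, come from [1, Lemma 8].

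## 3. PRELIMINARIES

Let (X,d) be a metric space with n points, and let z ≥ 1 be an integer. B(u,r) denotes the closed ball in X of radius r around u ∈ X. Running times refer to rational distances given in binary.

For Y ⊆ X, let OPT$_k(Y)$ be the least radius with which at most k centers from Y cover Y. The empty set has cost 0. Put

$$\mathrm{OPT}^z_k=\min_{|O|\le z}\mathrm{OPT}_k(X\setminus O).$$

Let DIAM$^z_k$ be the least δ such that k sets of diameter at most δ cover all but at most z points of X. Clearly DIAM$^z_k\le 2\,$OPT$^z_k$.

As in [8], a *hierarchical clustering* of Y is an ordering $c_1,c_2,\dots$ of Y together with a map π that sends each point other than $c_1$ to an earlier point. At level k, each point follows π until it is in $\{c_1,\dots,c_k\}$, and joins the cluster of that center. For k ≥ |Y| all clusters are singletons. Let rad$_k$ be the largest distance from a point to its center at level k, and let diam$_k$ be the largest cluster diameter. Then

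$$\mathrm{OPT}_k(Y)\le \mathrm{rad}_k\le \mathrm{diam}_k. \tag{1}$$

With z fixed, write $D_j=\sum_{i=1}^{j}\lfloor z/i\rfloor$. Thus $D_0=0$, and $D_j=D(z)$ for j ≥ z.

If n ≤ D(z), deleting all points but one makes every cost zero. In the proofs of upper bounds we therefore assume n > D(z).

## 4. UNIVERSAL OUTLIERS FOR HIERARCHICAL K-CENTER

We begin with the two lower bounds, and then give a construction that matches them.

### 4.1 Lower bounds

#### 4.1.1 The number of outliers

**Lemma 1.** *For all z ≥ 1 and α ≥ 1 there is a set X ⊂ ℝ, whose size depends only on z, with the following property. If OPT$_k(X\setminus S)\le\alpha\,$OPT$^z_k$ for all k, then |S| ≥ D(z).*

*Proof.* Take an integer M > 2α(z+1)+1, and let $L_j=M^{z+1-j}$ for 1 ≤ j ≤ z+1. The set X consists of groups of distinct points. There is one group of type 0, with D(z) points in [0,1]. For each 1 ≤ j ≤ z there are j groups of type j. The i-th of them has ⌊z/j⌋ points in $[iL_j,\,iL_j+1]$.

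Fix 1 ≤ j ≤ z and let k = 1+j(j−1)/2. Put one center in each group of type less than j, and discard the groups of type j, which hold at most z points. All groups of larger type lie in $[0,\,zL_{j+1}+1]$. Hence OPT$^z_k\le(z+1)L_{j+1}$.

There are k+j groups of type at most j. Their intervals start at distinct multiples of $L_j$, so any two of them are at distance at least

$$L_j-1\ge (M-1)L_{j+1}>2\alpha\,\mathrm{OPT}^z_k.$$

Thus X∖S meets at most k of these groups, and S contains at least j of them entirely.

If S contains the group of type 0, we are done. Otherwise, for j = 1,…,z in turn, select a group of type at most j that lies in S and has not been selected before. It has at least ⌊z/j⌋ points. Summing over j gives |S| ≥ D(z). ∎

**The quadratic bound of [8].** The instance of [8, Lemma 1] has a set $U_0\subset[0,1]$ and sets $U_1,\dots,U_{z-1}$. The set $U_j$ has one point at $-\log^j n$ and j points near $\log^j n$. The proof argues that a solution with k centers, z outliers and cost $O(\log^{z-k-1}n)$ must discard $U_{z-k}$. It infers that S contains $U_{z-k}$.

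This inference fails, because S may have more than z points and can free a center elsewhere. Delete $U_{z-1}$ and all negative points, which is 2z−2 points in total. For every k ≤ z−1, one center in $U_0$ and one in each of $U_{z-2},\dots,U_{z-k}$ then achieve cost $O(\log^{z-k-1}n)$. Our algorithms rest on this reuse of freed centers.

#### 4.1.2 The approximation factor

**Lemma 2.** *For all z, N and α < 3+2√2 there is a finite metric space X such that, whenever |S| ≤ N, every hierarchical clustering of X∖S has diam$_k>\alpha\,$DIAM$^z_k$ for some k.*

*Proof.* By [1, Theorem 9] there is a finite metric space P with the following property. Consider any nested sequence of partitions of P whose k-th member has at most k parts, for k = 1,…,|P|. Then for some k, the k-th member has largest diameter more than α times the optimum for k parts.

Form X by replacing each point of P with N+1 copies, whose mutual distance is the minimum distance of P. For k < |P|, DIAM$^z_k$ is at most the optimum for P with k parts. Some copy of each point survives in X∖S.

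Suppose a hierarchy on X∖S had factor α. Restrict its levels k < |P| to one surviving copy of each point, and use singletons at level |P|. This contradicts the choice of P. ∎

### 4.2 Upper bound

**Theorem 3.** *For every finite metric space X and every z ≥ 1 there are a set S with |S| ≤ D(z) and a hierarchical clustering of X∖S such that, for all 1 ≤ k ≤ n,*

- diam$_k\le(3+2\sqrt2)\cdot$DIAM$^z_k$,
- OPT$_k(X\setminus S)\le\,$rad$_k\le(6+4\sqrt2)\cdot$OPT$^z_k$.

We describe the construction in a form that Section 5 can reuse. It has two inputs.

The first is a family 𝓕(δ) of subsets of X for each δ ≥ 0. Its members have diameter at most δ and together cover X. For δ′ ≤ δ, each member of 𝓕(δ′) must lie inside a member of 𝓕(δ).

The second is, for each 1 ≤ k ≤ n, a number $s_k$ and a list $\mathcal C_k$ of at most k members of $\mathcal F(s_k)$ that cover all but at most z points. We require $s_n=0$.

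Let β = 1+√2, $\delta_0=\max(s_1,\operatorname{diam}X)$ and $\delta_i=\delta_0\beta^{-i}$. Let m be the first index for which $\delta_m$ is below the minimum distance in X. Let $k_i$ be the least k with $s_k\le\delta_i$. In particular $k_0=1$.

At each scale, the algorithm drops the clusters that lie wholly among the current outliers and replaces them greedily.

**Algorithm 1** Reusing freed clusters

1. $S_{-1}\leftarrow\emptyset$.
2. For i = 0,…,m:
   - (a) Call a member of $\mathcal F(\delta_i)$ *eligible* if it is not contained in $S_{i-1}$.
   - (b) Enlarge each set of $\mathcal C_{k_i}$ to a member of $\mathcal F(\delta_i)$. Put the eligible ones in $\mathcal A_i$, and let a be the number of the others.
   - (c) Repeat a times: add to $\mathcal A_i$ an eligible set with the most points not yet covered by $\mathcal A_i$.
   - (d) $S_i\leftarrow X\setminus\bigcup\mathcal A_i$.
3. Return $S=S_m$.

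To bound |S| we maintain a stronger property. Let 𝓕 be a family that covers X. Call a set **𝓕-sparse** if, for every j, any j members of 𝓕 together contain at most $D_j$ of its points.

An 𝓕-sparse set has at most D(z) points. Also, an 𝓕(δ)-sparse set is 𝓕(δ′)-sparse for all δ′ ≤ δ. The following counting lemma lets us pass from one sparse set to the next.

**Lemma 4.** *Let R be 𝓕-sparse, let R′ ⊆ X, and let a, t ≥ 0 be integers. Suppose that*

*(i) every F ∈ 𝓕 satisfies F∩R′ ⊆ R or |F∩R′| ≤ t, and*

*(ii) $|R'|\le D_a+z-at$.*

*Then R′ is 𝓕-sparse.*

*Proof.* Consider j members of 𝓕.

Suppose first that jt ≤ z, so that t ≤ ⌊z/i⌋ for all i ≤ j. Let j′ of the members satisfy F∩R′ ⊆ R. By (i) and the sparsity of R, the j members contain at most $D_{j'}+(j-j')t\le D_j$ points of R′.

Now suppose that jt > z. Write z = qt+s with 0 ≤ s < t. Then q < j. We have ⌊z/i⌋ ≥ t exactly when i ≤ q, so $D_a-at\le D_q-qt$. Moreover (q+1)s ≤ qt+s = z, so s ≤ ⌊z/(q+1)⌋. By (ii),

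$$|R'|\le D_q+s\le D_{q+1}\le D_j.\qquad∎$$

We can now bound the number of outliers.

**Lemma 5.** *Every $S_i$ with 0 ≤ i ≤ m is $\mathcal F(\delta_i)$-sparse. In particular |S| ≤ D(z).*

*Proof.* The set $S_{i-1}$ is $\mathcal F(\delta_i)$-sparse: it is empty for i = 0, and otherwise we use induction. Since n > D(z), we have $S_{i-1}\ne X$, so eligible sets exist.

The a sets dropped in step (b) lie in $S_{i-1}$, so together they have at most $D_a$ points. Thus at most $z+D_a$ points are uncovered before step (c).

Let t be the largest value of $|F\cap S_i|$ over eligible sets F. The uncovered set only shrinks during step (c), so each of the a greedy choices covered at least t new points. Hence $|S_i|\le D_a+z-at$.

An eligible set has at most t points of $S_i$, and every other member of $\mathcal F(\delta_i)$ lies in $S_{i-1}$. Lemma 4 applies with $R=S_{i-1}$ and $R'=S_i$. ∎

Eligibility also ties consecutive scales together, and this gives the hierarchy.

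**Lemma 6.** *X∖S has a hierarchical clustering with diam$_k\le(3+2\sqrt2)\,s_k$ for all 1 ≤ k ≤ n.*

*Proof.* For i ≥ 1, each set in $\mathcal A_i$ has a point outside $S_{i-1}$, so it meets a set in $\mathcal A_{i-1}$. Choose one such set as its parent. The members of $\mathcal A_m$ are exactly the singletons of X∖S.

Let $P_i$ be the partition of X∖S that groups these singletons by their ancestor in $\mathcal A_i$. The partitions are nested, and $|P_i|\le|\mathcal A_i|\le k_i$. The partition $P_0$ has one part, and $P_m$ consists of singletons.

Each set meets its parent, so a point is within $\sum_{j>i}\delta_j\le\delta_i/(\beta-1)$ of its ancestor in $\mathcal A_i$. The parts of $P_i$ therefore have diameter at most

$$\delta_i\Big(1+\frac{2}{\beta-1}\Big)=\beta\delta_i .$$

Choose $c_1\in X\setminus S$ arbitrarily. For i = 1,…,m, append one point from each part of $P_i$ that has no chosen point yet. Let π send it to the point that represented the enclosing part of $P_{i-1}$.

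After stage i exactly $|P_i|$ points have been chosen, one in each part of $P_i$. The map π sends every later point to a point in its own part of $P_i$. Hence level k refines $P_i$ whenever $k\ge|P_i|$.

Fix k, and let i be the largest index with $k_i\le k$. If i = m, then diam$_k=0$. Otherwise $k<k_{i+1}$, so $s_k>\delta_{i+1}$ and

$$\mathrm{diam}_k\le\beta\delta_i=\beta^2\delta_{i+1}<(3+2\sqrt2)\,s_k.\qquad∎$$

*Proof of Theorem 3.* Let 𝓕(δ) consist of all subsets of diameter at most δ. Let $s_k=\,$DIAM$^z_k$, and let $\mathcal C_k$ be an optimal solution. Lemmas 5 and 6 give the size bound and the first inequality. The second follows from (1) and DIAM$^z_k\le2\,$OPT$^z_k$. ∎

## 5. COMPUTING THE HIERARCHY

The proof above uses optimal solutions and exponentially large families. Replacing them by approximate solutions and balls costs a factor 2 and no additional outliers.

**Theorem 7.** *Given a finite metric space X and z ≥ 1, one can compute in polynomial time a set S with |S| ≤ D(z) and a hierarchical clustering of X∖S such that, for all 1 ≤ k ≤ n,*

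$$\mathrm{OPT}_k(X\setminus S)\le\mathrm{rad}_k\le\mathrm{diam}_k\le(12+8\sqrt2)\cdot\mathrm{OPT}^z_k .$$

*Proof.* By [3, Theorem 1.4], for each k one can compute in polynomial time at most k balls, centered in X and of a common radius $\rho_k\le2\,$OPT$^z_k$, that cover all but at most z points. Use these balls as $\mathcal C_k$, with $s_k=2\rho_k$ and

$$\mathcal F(\delta)=\{B(u,\delta/2):u\in X\}.$$

Since $s_k\le4\,$OPT$^z_k$, the bounds follow from Lemmas 5 and 6 and from (1).

Each family has at most n members. The number of scales is logarithmic in the ratio of the largest to the smallest distance. The numbers $\delta_i$ lie in ℚ(√2) and have polynomial length, so they can be compared exactly with distances. Thus Algorithm 1 and the construction in Lemma 6 run in polynomial time. ∎

## 6. UNIVERSAL OUTLIERS FOR ALL SYMMETRIC NORMS

A norm f on ℝⁿ is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Such a norm is monotone on nonnegative vectors. We pad shorter vectors with zeros, and define

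$$\mathrm{OPT}_{k,f}(Y)=\min_{C\subseteq Y,\ |C|\le k} f\big((d(x,C))_{x\in Y}\big),\qquad \mathrm{OPT}^y_{k,f}=\min_{|O|\le y}\mathrm{OPT}_{k,f}(X\setminus O).$$

The norms $\ell_\infty$, $\ell_1$ and $\ell_2$ give k-center, k-median and the square root of k-means.

D(z) deletions remain necessary for every such norm. Indeed, after scaling we have $\ell_\infty\le f\le n\,\ell_\infty$, so a factor α for f implies a factor nα for k-center. In Lemma 1, n depends only on z, and we may apply that lemma with nα in place of α.

**Theorem 8.** *Given a finite metric space X and z ≥ 1, one can compute in polynomial time a set S with |S| ≤ D(z) and the following property. For every T with S ⊆ T ⊆ X, every k, every integer 0 ≤ y ≤ z and every symmetric norm f,*

$$\mathrm{OPT}_{k,f}(X\setminus T)\le\Big(2+154\Big\lceil\frac{2z}{z+1-y}\Big\rceil\Big)\,\mathrm{OPT}^y_{k,f}.$$

Algorithm 1 serves one given solution at each scale. We now need a step that serves all solutions, and that frees only centers whose loss affects few points.

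Call a set *r-sparse* if it is sparse for the family of all balls of radius r. The step takes a 6r-sparse set R. Put w(x) = |B(x,2r)|, and call a point h *buried* if B(h,6r) ⊆ R. We use the convention d(x,∅) = ∞.

**Algorithm 2** Refine(R, r)

1. H ← ∅ and U ← X.
2. While U ≠ ∅:
   - (a) Let x maximize w over U, and let a be the number of buried points in H.
   - (b) If |U| + a·w(x) ≤ z, leave the loop.
   - (c) If d(x,H) ≤ 6r, remove x from U. Otherwise add x to H and remove B(x,2r) from U.
3. Return R′, the union of U and the balls B(h,6r) over all buried h ∈ H.

Below, H and U denote the final sets, and a is the final number of buried points in H. The points of H are more than 6r apart. Every point outside U is within 6r of H. Therefore

$$\text{every point of }X\setminus R'\text{ is within }6r\text{ of an unburied point of }H. \tag{2}$$

We first check that the step preserves sparsity.

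**Lemma 9.** *R′ is r-sparse, and every point of X∖R′ is within 12r of X∖R.*

*Proof.* An unburied point is within 6r of X∖R, so the second claim follows from (2).

The set R is r-sparse, and R′∖U ⊆ R. This settles the first claim if U = ∅. Otherwise let $t=\max_{x\in U}w(x)$. The loop ended in step (b), so |U| ≤ z−at. Since R is 6r-sparse, the balls around the buried points of H hold at most $D_a$ points. Hence $|R'|\le D_a+z-at$.

A ball of radius r that contains some u ∈ U lies in B(u,2r), so it has at most t points. Every other ball of radius r meets R′ only inside R. Lemma 4 completes the proof. ∎

Next we show that any solution with z outliers can be repaired on the points near X∖R′.

**Lemma 10.** *Let C, O ⊆ X with |O| ≤ z and d(x,C) ≤ r for all x ∉ O. Let Z be the set of points within 2r of X∖R′. There are C′ ⊆ X with |C′| ≤ |C| and E ⊇ O with |E| ≤ 2z such that*

- *d(x,C′) ≤ 11r for all x ∈ Z,*
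- *d(x,C′) ≤ d(x,C) for all x ∈ Z∖E.*

*Proof.* Step (c) runs at least once, since n > z. Let t ≥ 1 be the value of w(x) in its last execution. The test in (b) had just failed, and that execution removed at most t points from U. So

$$|U|+at>z-t. \tag{3}$$

By the greedy order, w ≥ t on H and w ≤ t on U.

For each h ∈ H choose a *core* $Q_h\subseteq B(h,2r)$ with exactly t points. Cores are disjoint from U, and points of different cores are more than 2r apart.

Assign each point of X∖O to a nearest center of C. The resulting clusters have diameter at most 2r. This has three consequences.

- A cluster meets at most one core.
- A cluster that meets U has at most t points.
- A cluster that meets the core of a buried h lies in B(h,4r). It misses Z, because B(h,6r) ⊆ R′.

Call a cluster and its center *cheap* if the cluster meets U or the core of a buried point. Let $H_0$ be the set of unburied h ∈ H whose core meets no cluster. These cores lie in O, so $|H_0|t\le z$. Let $H_1$ be the set of unburied h ∈ H whose core meets at least one cluster, and meets only cheap clusters.

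Let W be the union of U with the cores of the buried points of H and the cores of the points of $H_0\cup H_1$. Every point of W∖O lies in a cheap cluster. By the first two consequences, every cluster has at most t points of W. If N is the number of cheap clusters, then (3) gives

$$Nt\ \ge\ |U|+(a+|H_0|+|H_1|)\,t-z\ >\ (|H_0|+|H_1|-1)\,t .$$

Thus $N\ge|H_0|+|H_1|$.

For each $h\in H_1$, reserve a cheap center whose cluster meets $Q_h$. Form C′ from C by replacing $|H_0|$ unreserved cheap centers with the points of $H_0$.

Every unburied h ∈ H is within 3r of C′. Indeed, either $h\in H_0$, or its core meets a cluster that is reserved or not cheap, and the center of that cluster is kept. By (2), every point of Z is within 2r+6r+3r = 11r of C′.

Let E consist of O and those clusters of replaced centers that meet U. Then $|E|\le z+|H_0|t\le2z$. The clusters of the other replaced centers miss Z. So every point of Z∖E keeps its center. ∎

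*Proof of Theorem 8.* Let $r_i=7^{-i}\operatorname{diam}X$. Let m be the first index for which $11r_m$ is below the minimum distance in X. Starting from $S_{-1}=\emptyset$, compute $S_i=\mathrm{Refine}(S_{i-1},r_i)$ for i = 0,…,m, and output $S=S_m$. This takes polynomial time.

By Lemma 9 and induction, $S_i$ is $r_i$-sparse. It is then $6r_{i+1}$-sparse, as the next call requires. In particular |S| ≤ D(z). The same lemma shows that every point of X∖S is within $\sum_{j>i}12r_j\le2r_i$ of $X\setminus S_i$. Hence at every scale i, the set Z of Lemma 10 contains X∖S.

Fix k, y and f. Let $V=\mathrm{OPT}^y_{k,f}$, and let C be the centers of a solution that attains it. Sort the distances from the points of X to C as $d_1\ge\dots\ge d_n$. By monotonicity,

$$V\ge f(d_{y+1},\dots,d_n). \tag{4}$$

Let O consist of the first z points in this order, and let $\rho=d_{z+1}$. Let i ≤ m be the largest index with $r_i\ge\rho$. Apply Lemma 10 at scale i to get C′ and E.

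If i = m, every point of X∖S is within $11r_m$ of C′ and so belongs to C′. The cost of C′ on X∖S is then zero.

Otherwise $r_i<7\rho$. The points of X∖S outside E are not in O, and are no farther from C′ than from C. By (4), their distance vector has norm at most V.

The points of E∖S are within 77ρ of C′. Split them into at most ⌈2z/(z+1−y)⌉ blocks of at most z+1−y points each. The values $d_{y+1},\dots,d_{z+1}$ are all at least ρ, so by (4) the distance vector of each block has norm at most 77V. The cost of C′ on X∖S is therefore at most

$$\Big(1+77\Big\lceil\frac{2z}{z+1-y}\Big\rceil\Big)V .$$

If T = X there is nothing to prove. Otherwise move each c ∈ C′ to a nearest point c′ of X∖T. For x ∈ X∖T we have d(x,c′) ≤ d(x,c)+d(c,c′) ≤ 2d(x,c). So the cost at most doubles. ∎

Running the algorithm with a slightly larger parameter gives our last result.

**Corollary 11.** *Let X be a finite metric space.*

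*(a) Given z ≥ 1 and 0 < ε ≤ 1, one can compute in polynomial time a set S of at most D(⌊(1+ε)z⌋) = (1+ε)z ln z+O(z) points such that, for all k and all symmetric norms f,*

$$\mathrm{OPT}_{k,f}(X\setminus S)\le(772/\varepsilon)\,\mathrm{OPT}^z_{k,f}.$$

*(b) One can compute in polynomial time an ordering of X such that, for all 1 ≤ z ≤ n, all k and all symmetric norms f, the set T of its first min(n, 2D(4z)) points satisfies*

$$\mathrm{OPT}_{k,f}(X\setminus T)\le618\,\mathrm{OPT}^z_{k,f}.$$

*Proof.* Write $S^{(p)}$ for the set given by Theorem 8 with p in place of z.

(a) Take $S^{(p)}$ with p = ⌊(1+ε)z⌋, and put y = z. Then p+1−z > εz, so ⌈2p/(p+1−z)⌉ ≤ ⌈4/ε⌉ ≤ 5/ε. The factor is at most 2+770/ε ≤ 772/ε.

(b) Compute $S^{(p)}$ for the powers of two p < 4n in increasing order. List their points in order of first appearance, followed by the remaining points. Given z, let p be the power of two with 2z ≤ p < 4z. Since D(2q) ≥ 2D(q) for all q, the sets up to $S^{(p)}$ have at most 2D(p) ≤ 2D(4z) points in total. Hence $T\supseteq S^{(p)}$. Finally 2p/(p+1−z) < 4, so Theorem 8 with y = z gives the factor 2+154·4 = 618. ∎
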